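# Large Deviations Of The Perimeter Under Matérn-Type Level Set Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard prior for binary inversion is the sign of a Gaussian random field. Dunbar, Dunlop, Elliott, Hoang and Stuart linked this prior to perimeter regularization by showing that its samples have finite perimeter when the regularity parameter satisfies $\alpha>1+d/2$. We determine how far that statement can be improved. We treat stationary periodic fields in dimension $d\ge2$ whose covariance eigenvalues are proportional to $|k|^{-2\alpha}$, up to a square-summable relative error. Two results are proved: (i) if $d/2<\alpha\le1+d/2$, almost every nonconstant binary sample has infinite perimeter; (ii) if $\alpha>1+d/2$, the probability that the perimeter exceeds $t$ is $\exp(-(\kappa+o(1))t^d)$, where $\kappa\in(0,\infty)$ depends only on $\alpha$ and $d$. Statement (ii) comes from a large deviation principle for the interface, in which a perimeter density $\rho$ has cost $\kappa\int\rho^d$. Both results extend to posteriors with bounded misfit.

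## 1. Introduction

### 1.1. Problem Statement

Let $D=(0,1)^d$, $d\ge2$, and regard periodic functions on $D$ as functions on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$. The Bayesian level set method [15] recovers a function $u:D\to\{\pm1\}$ from noisy data by writing
$$u=S(v),$$
where $S$ is the sign function and $v$ has a Gaussian prior. For the priors considered here, the Fourier coefficient of $v$ at frequency $k$ has variance of order $|k|^{-2\alpha}$. Write $\operatorname{Per}(v)$ for the perimeter of $\{v>0\}$, which is half the total variation of $u$.

Dunbar et al. [9] show that $\operatorname{Per}(v)<\infty$ almost surely, under prior and posterior, if $\alpha>1+d/2$. They interpret this as perimeter regularization at the level of samples, and their experiments suggest that the condition on $\alpha$ is necessary. Finiteness, however, does not say how strongly long interfaces are penalized. We therefore ask whether the hypothesis can be weakened, and what the strongest tail bound is that can replace the conclusion.

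We show that the hypothesis cannot be weakened, and that whenever it holds
$$\lim_{t\to\infty}t^{-d}\log\mathbb P\big(\operatorname{Per}(v)>t\big)=-\kappa(\alpha,d)\in(-\infty,0).\tag{1.1}$$
Thus the perimeter has lighter than exponential tails as soon as it is finite, and no finite increase in $\alpha$ improves the exponent $d$.

### 1.2. Background

For $\alpha>1+d/2$ the perimeter equals the nodal volume $\mathcal H^{d-1}(\{v=0\})$, whose integrability has been much studied. Azaïs and León [3] characterize finiteness of its second moment for stationary Gaussian fields. Armentano et al. [2] obtain moments up to order $k(k+1)/2-2$ for such fields with a spectral density and $C^k$ paths. Gass and Stecconi [12], and independently Ancona and Letendre [1], obtain the moment of order $p$ for nondegenerate $C^p$ fields, in any codimension. For zeros in one dimension, Cuzick [7] obtains all moments under local nondeterminism conditions.

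The closest tail estimates that we know of are those of Priya [16]. They bound from above the probability of a large nodal length in the plane, assuming that every spectral moment is finite. The exponential concentration of zeros proved by Basu et al. [4] concerns analytic processes on the line. Such hypotheses exclude Matérn-type priors. For example, the choice $d=2$, $\alpha=3$ used in [9] gives paths that are not $C^2$. We know of no earlier determination of the order of the tail in (1.1) for these fields, nor of a proof that the limit exists.

For $\alpha\le1+d/2$ the *expected* perimeter is infinite, as follows from covariogram formulas [11]. This does not decide whether individual samples have finite perimeter.

Our proofs use several standard devices: a decomposition of the covariance into kernels of finite range, as in [14]; the block construction of a thermodynamic pressure [17]; and the second moment method for occupation densities [13]. We use [5] for general facts about Gaussian measures.

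### 1.3. Our Contribution

Our results hold under Assumption 2.1 below, which covers the level set priors of [9] with fixed hyperparameters.

1. We prove that for $\alpha\le1+d/2$ the perimeter is almost surely infinite wherever $v$ changes sign. This confirms the threshold suggested in [9], including the borderline case.
2. For every $\alpha>1+d/2$ we prove a large deviation principle for the perimeter measure, with rate function $\kappa\int\rho^d$. It implies (1.1).
3. We show that $\kappa$ is of order $(\alpha-1-d/2)^{d/2}$ as $\alpha$ decreases to the threshold.
4. We transfer these results to posteriors with bounded misfit. We also find, to leading order, the largest perimeter that a misfit of given oscillation can enforce.

### 1.4. Some Notation

Set $\gamma=\alpha-d/2$, so that the threshold is $\gamma=1$. For $p>1$ write $p'=p/(p-1)$; in particular $d'=d/(d-1)$. The Lebesgue measure of $A$ is $|A|$, and $A^\delta$ is its closed $\delta$-neighbourhood in the maximum norm.

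For a continuous function $g$, let $\Pi_g$ be the perimeter measure of $\{g>0\}$, that is, the total variation measure of its indicator. Write $\Pi_g(f)=\int f\,d\Pi_g$ and $\operatorname{Per}(g)=\Pi_g(\mathbb T)$. The measure $\Pi_g$ is carried by $\{g=0\}$, and its restriction to an open set depends only on $g$ in that set. Let $\mathcal M$ be the space of finite nonnegative measures on $\mathbb T$, with the weak topology.

When $1/r$ is an integer, $\mathcal D_r$ is the partition of $\mathbb T$ into half-open grid cubes of side $r$. For $Q\in\mathcal D_r$, $3Q$ is the closed concentric cube of side $3r$. A greedy colouring splits $\mathcal D_r$ into $n_0=7^d$ classes, within each of which distinct cubes are at distance at least $3r$.

### 1.5. Outline Of The Paper

Section 2 defines the priors and posteriors. Section 3 states the main results and derives their Bayesian consequences, and Section 4 concludes. Appendix A contains the proofs of the main results.

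## 2. The Bayesian Level Set Approach

### 2.1. Prior

A centred stationary Gaussian field on $\mathbb T$ has *spectrum* $(\lambda_k)_{k\in\mathbb Z^d}$ if its covariance is $\sum_k\lambda_ke^{2\pi ik\cdot(x-x')}$. The following assumption is in force throughout.

**Assumption 2.1.** The prior $\mu_0$ is the law of such a field $v$, with $d\ge2$ and $\lambda_k=\lambda_{-k}>0$ for all $k$. There are $\alpha>d/2$ and $c_0>0$ such that
$$\sum_{k\ne0}\big(c_0|k|^{2\alpha}\lambda_k-1\big)^2<\infty .$$

The field has continuous paths, and its zero set is almost surely Lebesgue null by Fubini's theorem.

The priors of [9] have covariance $(c_1\Delta^2-c_2\Delta+c_3)^{-\alpha/2}$, with $c_1,c_3>0$, $c_2\ge0$ and $d\in\{2,3\}$. The relative error is $O(|k|^{-2})$, so the assumption holds. In the same dimensions it also holds for the periodic Whittle–Matérn covariances $(\tau^2-\Delta)^{-\alpha}$, $\tau>0$; see [10] for their use in level set inversion.

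### 2.2. Likelihood And Posterior

Given a measurable misfit $\Phi$, the posterior is
$$\frac{d\mu^y}{d\mu_0}(v)=\frac1Z\exp(-\Phi(v)).\tag{2.1}$$
For the linear problem of [9],
$$\Phi(v)=\frac1{2\varepsilon^{2c}}\big|\Sigma^{-1/2}(y-KS(v))\big|^2,$$
where $K:L^1(D)\to\mathbb R^J$ is bounded. Since $|S(v)|\le1$, this misfit is bounded. So is the eikonal misfit of [9] for fixed slowness values, because the travel times are bounded. Writing $\operatorname{osc}\Phi=\sup\Phi-\inf\Phi$, we have
$$e^{-\operatorname{osc}\Phi}\mu_0\le\mu^y\le e^{\operatorname{osc}\Phi}\mu_0.\tag{2.2}$$

## 3. The Perimeter Of Samples

### 3.1. At And Below The Threshold

**Theorem 3.1.** *Let $d/2<\alpha\le1+d/2$. Almost surely, $\Pi_v(O)=\infty$ for every connected open set $O\subset\mathbb T$ in which $v$ takes both signs.*

*Proof.* See Appendix A.6. ∎

**Remark 1.** The conclusion passes to every measure that is absolutely continuous with respect to $\mu_0$. This includes the phase-field posterior of [9], whose reference Gaussian has $\alpha=2$. Its thresholded samples are therefore almost surely either constant or of infinite total variation.

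### 3.2. Above The Threshold

**Theorem 3.2.** *Let $\alpha>1+d/2$. There is $\kappa=\kappa(\alpha,d)\in(0,\infty)$ such that, as $N\to\infty$, the measures $N^{-1}\Pi_v$ satisfy a large deviation principle in $\mathcal M$ with speed $N^d$ and good rate function*
$$I(\nu)=\begin{cases}\kappa\displaystyle\int_{\mathbb T}\rho^d\,dx,&\nu=\rho\,dx,\ \rho\in L^d(\mathbb T),\\[1mm]+\infty,&\text{otherwise.}\end{cases}$$
*That is, for every Borel set $E\subset\mathcal M$, all limit points of $N^{-d}\log\mu_0(N^{-1}\Pi_v\in E)$ lie between $-\inf_{E^\circ}I$ and $-\inf_{\overline E}I$.*

**Proposition 3.3.** *There are $0<c_d\le C_d<\infty$ such that, for $1+d/2<\alpha\le2+d/2$,*
$$c_d(\alpha-1-d/2)^{d/2}\le\kappa(\alpha,d)\le C_d(\alpha-1-d/2)^{d/2}.$$

*Proof of Theorem 3.2 and Proposition 3.3.* See Appendices A.1–A.5. ∎

The exponent has a simple heuristic explanation. The field changes sign on the scale $1/N$ if the roughly $N^d$ modes with $|k|\le N$ are reduced to the size of those with $|k|\approx N$. This costs a bounded amount per mode on average.

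**Remark 2.** For $\gamma>1$, almost surely $\Pi_v$ is the restriction of $\mathcal H^{d-1}$ to $\{v=0\}$, so Theorem 3.2 is also a statement about nodal volume. The two measures agree near regular zeros. Further, $v\in C^{1,\beta}$ for some $\beta>0$. On the event $\|v\|_{C^{1,\beta}}\le L$, a cube of side $r$ containing a singular zero has $|v|\le CLr^{1+\beta}$ at its centre. The expected number of cubes with this property is $o(r^{1-d})$, so the singular zeros are $\mathcal H^{d-1}$-null. Stationarity and finiteness of the mean also give $\Pi_v(\partial D)=0$ almost surely. It is therefore immaterial whether perimeter is measured in $D$ or in $\mathbb T$.

### 3.3. Consequences For The Posterior

**Corollary 3.4.** *Let $\alpha>1+d/2$ and let $\mu^y$ be given by (2.1) with $\Phi$ bounded. The case $\mu^y=\mu_0$ is included.*

*(i) Theorem 3.2 holds under $\mu^y$ with the same $\kappa$. For every Borel set $A$ with $|A|>0$ and $|\partial A|=0$,*
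$$\lim_{t\to\infty}t^{-d}\log\mu^y\big(\Pi_v(A)>t\big)=-\kappa|A|^{1-d}.$$
*In particular, $\mathbb E^{\mu^y}\exp(s\operatorname{Per}(v)^d)$ is finite for $s<\kappa$ and infinite for $s>\kappa$.*

*(ii) Conditionally on $\operatorname{Per}(v)>t$, the measure $t^{-1}\Pi_v$ converges in probability to Lebesgue measure as $t\to\infty$.*

*(iii) For $a>0$, as $B\to\infty$,*
$$\sup_{\Phi:\ \operatorname{osc}\Phi\le B}\mu^y\Big(\operatorname{Per}(v)>a(B/\kappa)^{1/d}\Big)\longrightarrow\begin{cases}0,&a>1,\\1,&a<1.\end{cases}$$

*Proof.* By (2.2) the large deviation principle is unchanged. The set $\{\nu:\nu(\overline A)\ge1\}$ is closed and the set $\{\nu:\nu(A^\circ)>1\}$ is open. By Jensen's inequality, $I$ has infimum $\kappa|A|^{1-d}$ on both. This proves (i).

Lebesgue measure is the unique minimizer of $I$ on $\{\nu(\mathbb T)\ge1\}$. Since $I$ is good, removing an open neighbourhood of it strictly increases the infimum. This proves (ii).

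For (iii) put $t=a(B/\kappa)^{1/d}$, so that $\mu_0(\operatorname{Per}>t)=e^{-(a^d+o(1))B}$. If $a>1$, use (2.2). If $a<1$, take $\Phi=B\,\mathbf 1\{\operatorname{Per}\le t\}$. ∎

For the linear problem with bounded data and $c>0$, part (iii) shows that posterior samples have perimeter $O(\varepsilon^{-2c/d})$ as $\varepsilon\to0$ with the prior fixed. This holds whether or not the data are consistent with a binary function.

## 4. Conclusions

For the priors of Assumption 2.1, the condition $\alpha>1+d/2$ of [9] is necessary and sufficient for interfaces of finite perimeter. Above the threshold, the prior penalizes large perimeter through the functional $\kappa\int\rho^d$. Unlike total variation, this penalty is superlinear and depends on how the interface is distributed in space. Its weight is set by the smoothness alone, and the length scale of the prior does not affect it.

We identify $\kappa$ as a limit, in (A.12) and (A.14), but do not compute it in closed form. Hierarchical priors, in which the length scale is random, are not covered by our results.

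## Appendix A. Proofs Of Main Results

We first bound the tail by revealing the field one scale at a time (A.2). We then compute the exponential moments of the perimeter by comparison, from both sides, with fields of finite range (A.3 and A.4). The large deviation principle follows in A.5.

### A.1. Decomposition Into Scales

Fix a radial function $\varphi\ge0$ in $C_c^\infty(\{|x|<1/2\})$ with integral one, and put $\varphi_\ell=\ell^{-d}\varphi(\cdot/\ell)$. Let $W$ be white noise on $(0,1/4]\times\mathbb T$ with intensity $d\ell\,dx/\ell$. For $r\le1/4$ define
$$w_r(x)=\int_{(0,r]\times\mathbb T}\ell^\alpha\varphi_\ell(x-x')\,W(d\ell,dx').$$
Its spectrum is
$$\lambda^r_0=\frac{r^{2\alpha}}{2\alpha},\qquad\lambda_k^r=\frac{G(r|k|)}{|k|^{2\alpha}}\quad(k\neq0),\qquad G(t)=\int_0^t\ell^{2\alpha-1}\hat\varphi(\ell e_1)^2\,d\ell.\tag{A.1}$$
Here $G(t)\asymp\min(t,1)^{2\alpha}$, and $G(\infty)-G(t)$ decays faster than any power of $t$.

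Restrictions of $w_r$ to sets at mutual distance at least $r$ are independent. On any cube of side at most $3/4$, $w_r$ has the law of $r^\gamma\omega(\cdot/r)$, where $\omega$ is the centred stationary Gaussian field on $\mathbb R^d$ with covariance
$$\mathbb E\,\omega(x)\omega(0)=\int_0^1\ell^{2\gamma-1}(\varphi*\varphi)(x/\ell)\,d\ell.\tag{A.2}$$
The field $\omega$ is continuous and has variance $\|\varphi\|_2^2/(2\gamma)$. If $\gamma>1$ it is $C^1$, and $\mathbb E|\nabla\omega(0)|^2=\|\nabla\varphi\|_2^2/(2\gamma-2)$.

A *reference field* is a field $X=w_b+T$, where $0<b\le1/4$ and $T$ is an independent centred stationary Gaussian trigonometric polynomial, possibly zero. Call $r$ *admissible* if $r\le b$ and $1/r$ is an integer. Write
$$X=h_r+w_r,$$
and let $\mathcal F_r$ be generated by $T$ and the noise at scales in $(r,b]$. Then $h_r$ is smooth and $\mathcal F_r$-measurable, $w_r$ is independent of $\mathcal F_r$, and
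$$\mathbb E|\nabla^jh_r(x)|^2\le C_j\Big(1+\int_r^1\ell^{2\gamma-2j-1}d\ell\Big).\tag{A.3}$$

**Lemma A.1.** *Let $P,P'$ be the laws of two fields with positive spectra $\lambda,\lambda'$. Put $t_k=\lambda_k/\lambda_k'$ and suppose that $\sum_k(t_k-1)^2<\infty$. Then $P$ and $P'$ are equivalent. If $\sup_kt_k<p$, then $dP/dP'\in L^{p'}(P')$. If all $t_k\le1$, then $dP/dP'\le\prod_kt_k^{-1/2}$.*

*Proof.* In real Fourier coordinates both laws are products, and equivalence is Kakutani's theorem. The one-dimensional densities are $t_k^{-1/2}\exp\big((1-t_k^{-1})x^2/2\big)$, which gives the last claim. Their moments of order $q=p'$ equal
$$t_k^{(1-q)/2}\big(q-(q-1)t_k\big)^{-1/2}=1+O\big((t_k-1)^2\big),$$
and the product of these converges. ∎

Multiplying $v$ by a positive constant does not change $\Pi_v$. We may therefore assume that $|k|^{2\alpha}\lambda_k\to G(\infty)$. Lemma A.1 then applies to $v$ and any reference field, in either order.

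### A.2. An Upper Bound For The Tail

In A.2–A.5 we assume $\gamma>1$. Set
$$m=\lceil\gamma\rceil+d\ \ge\alpha+1,\qquad\Theta=1+(\gamma-1)^{-1/2}.$$
Fix a reference field $X$. Constants $c,C$ may depend on $d,\alpha,b$ and the law of $T$. When $X=w_{1/4}$ and $1<\gamma\le2$, they can be taken to depend only on $d$. The only quantity that degenerates as $\gamma\downarrow1$ is $\mathbb E|\nabla\omega(0)|\le C\Theta$, and we display it.

For admissible $r$ and $Q\in\mathcal D_r$ put
$$M_Q=r^{-\gamma}\sup_{3Q}\big(|w_r|+r^m|\nabla^mh_r|\big).$$
This controls the distance of $X$ from a polynomial near $Q$. It does not control the size of that polynomial.

**Lemma A.2.** *Let $z>0$. Each of the following holds with probability at least $1-e^{-z}$.*

*(a) For given admissible $r_1,\dots,r_n$ with $r_{i+1}\ge2r_i$, and with $C$ independent of $n$,*
$$\sum_{i=1}^n\sum_{Q\in\mathcal D_{r_i}}M_Q^2\le C(r_1^{-d}+z).$$

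*(b) For given admissible $r$ and $L\ge1$,*
$$\sum_{Q\in\mathcal D_r}(M_Q-L)_+\le C(r^{-d}L^{-5}+z).$$

*Proof.* We have $\mathbb EM_Q^7\le C$. For the term involving $w_r$ this follows from scaling and Dudley's bound. For the other term it follows from (A.3) and the Sobolev inequality
$$\sup_{3Q}|g|^2\le Cr^{-d}\sum_{j=0}^dr^{2j}\|\nabla^jg\|^2_{L^2(3Q)}.\tag{A.4}$$

We claim that the vector $(M_Q)$, indexed by the cubes of all the scales $r_i$, is $C$-Lipschitz into $\ell^2$ under Cameron–Martin shifts. Shift $W$ by $\zeta=(\zeta_\ell)\in L^2(d\ell\,dx/\ell)$. By Cauchy–Schwarz in the first case, and by (A.4) and Young's inequality in the second,
$$\sum_{Q\in\mathcal D_r}\sup_{3Q}|\varphi_\ell*\zeta_\ell|^2\le C\ell^{-d}\|\zeta_\ell\|_2^2\qquad(\ell\le r),$$
$$\sum_{Q\in\mathcal D_r}\sup_{3Q}|\nabla^m\varphi_\ell*\zeta_\ell|^2\le Cr^{-d}\ell^{-2m}\|\zeta_\ell\|_2^2\qquad(\ell\ge r).$$
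So the $\ell^2$ norm of the change in $(M_Q)_{Q\in\mathcal D_r}$ is at most
$$C\int_0^r\Big(\frac\ell r\Big)^\gamma\|\zeta_\ell\|_2\frac{d\ell}\ell+C\int_r^b\Big(\frac r\ell\Big)^{m-\alpha}\|\zeta_\ell\|_2\frac{d\ell}\ell\le C\Big(\int_0^b\min\Big(\frac\ell r,\frac r\ell\Big)\|\zeta_\ell\|_2^2\frac{d\ell}\ell\Big)^{1/2}.$$
We have $\sum_i\min(\ell/r_i,r_i/\ell)\le4$. A unit shift of $T$ changes the vector at scale $r$ by at most $Cr^{m-\alpha}\le Cr$, which is square summable over the $r_i$. This proves the claim.

By Gaussian concentration, a nonnegative $C$-Lipschitz functional $V$ satisfies $V^2\le C(\mathbb EV^2+z)$ with probability at least $1-e^{-z}$. For (a), take $V^2=\sum M_Q^2$. For (b), take $V^2=\sum(M_Q-L/2)_+^2$. Then $\mathbb EV^2\le Cr^{-d}L^{-5}$, and $(M-L)_+\le(M-L/2)_+^2$ for $L\ge1$. ∎

For a Borel set $A$ define $Y_r(A)=\mathbb E[\Pi_X(A)\mid\mathcal F_r]$. The next bound is uniform in the polynomial part of $h_r$.

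**Lemma A.3.** *For admissible $r$ and $Q\in\mathcal D_r$, we have $Y_r(Q)\le C\Theta\,r^{d-1}(1+M_Q)$.*

*Proof.* After rescaling we must bound $\mathbb E\Pi_{h+\omega}(Q)$ for a unit cube $Q$ and a deterministic $h$ with $|\nabla^mh|\le M_Q$ on $3Q$.

For $g\in C^1$ the functions $\min(1,g_+/\epsilon)$ converge to $\mathbf 1_{\{g>0\}}$. By lower semicontinuity, for open $O$,
$$\Pi_g(O)\le\liminf_{\epsilon\to0}\frac1\epsilon\int_O\mathbf 1\{0<g<\epsilon\}|\nabla g|\,dx.$$
Let $\phi$ be the density of $\omega(0)$. By stationarity $\omega(x)$ and $\nabla\omega(x)$ are independent. Fatou's lemma, followed by shrinking $O$ to $\overline Q$, gives
$$\mathbb E\Pi_{h+\omega}(Q)\le\int_Q\phi(h)\big(|\nabla h|+\mathbb E|\nabla\omega(0)|\big)dx.$$

Let $P$ be the Taylor polynomial of $h$ of degree $m-1$ at the centre of $Q$. On $Q$ we have $|h-P|+|\nabla(h-P)|\le M:=CM_Q$. Put $\phi^*(t)=\sup_{|s-t|\le M}\phi(s)$, so that $\int\phi^*=1+2M\phi(0)$. The last display is at most
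$$C(M+\Theta)+\sum_{i=1}^d\int_Q\phi^*(P)|\partial_iP|\,dx.$$
On each line parallel to $e_i$, the polynomial $P$ is constant or has at most $m$ intervals of monotonicity. Hence each integral in the sum is at most $m\int\phi^*$. ∎

**Proposition A.4.** *For $N\ge1/b$ and every Borel set $A\subset\mathbb T$,*
$$\mathbb P\Big(\Pi_X(A)>C\Theta N\,|A^{1/N}|^{1/6}\Big)\le Ce^{-N^d}.$$

*Proof.* Assume $A\neq\emptyset$ and put $a=|A^{1/N}|\in(0,1]$. In this proof we divide $\Pi_X$ by the factor $C\Theta$ of Lemma A.3, so that $Y_r(Q)\le r^{d-1}(1+M_Q)$.

Choose a dyadic $r_0$ with $a^{2/3}/2<Nr_0\le a^{2/3}$. For $j\ge0$ set
$$r_j=2^{-j}r_0,\quad\eta_j=Nr_j,\quad L_j=\eta_j^{-1/4},\quad z_j=N^dL_j,\quad t_j=2r_j^{d-1}L_j.$$
Note that $\eta_j\le2^{-j}$. Consider the martingale $Z_j=Y_{r_j}(A)$ and its truncation
$$\widetilde Z_j=\sum_{Q\in\mathcal D_{r_j}}\min\big(Y_{r_j}(A\cap Q),t_j\big).$$

*The truncation error.* By Lemma A.2(b), outside an event of probability $e^{-z_j}$,
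$$Z_j-\widetilde Z_j\le r_j^{d-1}\sum_Q(M_Q-L_j)_+\le CN\big(\eta_j^{1/4}+\eta_j^{d-5/4}\big)\le CN\eta_j^{1/4}.\tag{A.5}$$

*The initial term.* At most $ar_0^{-d}$ cubes of $\mathcal D_{r_0}$ meet $A$. Therefore
$$\widetilde Z_0\le2aN\eta_0^{-5/4}\le CNa^{1/6}.\tag{A.6}$$

*One step.* Let $j\ge1$ and condition on $\mathcal F_{r_{j-1}}$. The summand of $\widetilde Z_j$ indexed by $Q$ depends only on $w_{r_{j-1}}-w_{r_j}$ in an arbitrarily small neighbourhood of $\overline Q$. This field has range $2r_j$, so summands of the same colour are conditionally independent. They lie in $[0,t_j]$, and the conditional means of all the summands add up to at most $Z_{j-1}$.

Apply Hölder's inequality over the $n_0$ colours, and use $e^x\le1+x+x^2$ on $[0,1]$. For $s>0$ with $n_0st_j\le1$ this gives
$$\mathbb E\big[e^{s\widetilde Z_j}\mid\mathcal F_{r_{j-1}}\big]\le\exp\big(s(1+n_0st_j)Z_{j-1}\big).$$
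Choose $s$ by $n_0st_j=\eta_j^{1/4}$. Then $z_j/s=2n_0N\eta_j^{d-7/4}\le CN\eta_j^{1/4}$, because $d\ge2$. By Markov's inequality, outside an event of probability $e^{-z_j}$,
$$\widetilde Z_j\le(1+\eta_j^{1/4})Z_{j-1}+CN\eta_j^{1/4}.\tag{A.7}$$

The exceptional events have total probability at most $2\sum_j\exp(-2^{j/4}N^d)\le Ce^{-N^d}$. Since $\sum_j\eta_j^{1/4}\le Ca^{1/6}$, outside these events (A.5)–(A.7) give $\sup_jZ_j\le CNa^{1/6}$. Finally, $\Pi_X(A)$ is integrable by Lemma A.3, so $Z_j\to\Pi_X(A)$ almost surely. ∎

Taking $A=\mathbb T$ and integrating the tail bound, we obtain
$$\log\mathbb E\,e^{s\operatorname{Per}(X)}\le C\big(1+(\Theta s)^{d'}\big),\qquad s\ge0.\tag{A.8}$$
We also need to know that small sets, even random ones, carry little perimeter.

**Corollary A.5.** *For all $H,\epsilon>0$ there is $\delta>0$ such that the following holds for large $N$. With probability at least $1-e^{-HN^d}$, every Borel set $A$ with $|A^{1/N}|\le\delta$ satisfies $\Pi_X(A)\le\epsilon N$.*

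*Proof.* Let $n=\lceil2N\rceil$, and let $A'$ be the union of the cubes of $\mathcal D_{1/n}$ that meet $A$. There are at most $2^{n^d}$ such unions, and $(A')^{1/(2N)}\subset A^{1/N}$. Apply Proposition A.4 to each union, with $H'N$ in place of $N$. Here $H'\ge2$ is chosen so that $2^{n^d}Ce^{-(H'N)^d}\le e^{-HN^d}$ for large $N$. Then choose $\delta$ with $C\Theta H'\delta^{1/6}\le\epsilon$. ∎

### A.3. Comparison With Fields Of Finite Range

For $s\in\mathbb R$ set
$$\Psi_n(s)=n^{-d}\log\mathbb E\exp\big(s\,\Pi_\omega([0,n)^d)\big),\qquad\bar\rho=\mathbb E\,\Pi_\omega([0,1)^d).$$
These are finite, by (A.8) for $X=w_{1/4}$, scaling and Hölder's inequality.

We record a lower bound for $\bar\rho$. If $B\subset(0,1)^d$ is compact and $t>0$ is small, then
$$\int_B\big|\mathbf 1_{\{g>0\}}(x+te_1)-\mathbf 1_{\{g>0\}}(x)\big|\,dx\le t\,\Pi_g((0,1)^d).\tag{A.9}$$
Two centred jointly Gaussian variables with correlation $\varrho$ have opposite signs with probability $\pi^{-1}\arccos\varrho$. Take expectations in (A.9), let $t\to0$, and let $B$ exhaust the cube. This gives
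$$\bar\rho\ge\frac1\pi\Big(\frac{\mathbb E|\partial_1\omega(0)|^2}{\mathbb E\,\omega(0)^2}\Big)^{1/2}\ge c\,\Theta.\tag{A.10}$$

**Lemma A.6.** *The functions $\Psi_n$ converge locally uniformly to a convex nondecreasing function $\Psi$, with $\Psi(0)=0$ and $\Psi(s)\ge\bar\rho s$. If $f_r\to f$ in $C(\mathbb T)$ as $r\to0$ through admissible values, then*
$$r^d\log\mathbb E\exp\big(r^{1-d}\Pi_{w_r}(f_r)\big)\longrightarrow\int_{\mathbb T}\Psi(f)\,dx.$$

*Proof.* Let $U$ be a union of cubes of $\mathcal D_r$ and let $s\ge0$. Hölder's inequality over the colours gives
$$r^d\log\mathbb E\exp\big(sr^{1-d}\Pi_{w_r}(U)\big)\le|U|\,\Psi_1(n_0s)/n_0.\tag{A.11}$$
The same argument for $\omega$, together with Jensen's inequality, gives $\bar\rho s\le\Psi_n(s)\le\Psi_1(n_0|s|)/n_0$. The $\Psi_n$ are convex, so they are precompact for locally uniform convergence. Let $\Psi$ be any subsequential limit.

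Fix $n$. Place $\lfloor1/((n+2)r)\rfloor^d$ grid blocks $B$ of side $nr$ in a regular array in $\mathbb T$, separated by gaps of width at least $2r$. Let $x_B$ be their centres, and let $U$ be the complement of their union. Write
$$r^{1-d}\Pi_{w_r}(f_r)=V+V',\qquad V=r^{1-d}\sum_Bf(x_B)\Pi_{w_r}(B).$$
The terms of $V$ are independent. Hence, for each real $t$,
$$r^d\log\mathbb Ee^{tV}\longrightarrow\Big(\frac n{n+2}\Big)^d\int\Psi_n(tf)\,dx .$$
Moreover $\limsup_{r\to0}|U|\le2d/n$ and
$$|V'|\le r^{1-d}\big(\|f_r\|_\infty\Pi_{w_r}(U)+\epsilon_r\operatorname{Per}(w_r)\big),$$
where $\epsilon_r\to0$ is deterministic. By (A.11) and Cauchy–Schwarz, $\limsup_{r\to0}r^d\log\mathbb Ee^{p'|V'|}\le C_{p,f}/n$ for each $p>1$. Now use
$$\mathbb Ee^{V+V'}\le(\mathbb Ee^{pV})^{1/p}(\mathbb Ee^{p'|V'|})^{1/p'},\qquad\mathbb Ee^{V/p}\le(\mathbb Ee^{V+V'})^{1/p}(\mathbb Ee^{p'|V'|})^{1/p'}.$$
Let $r\to0$, then $n\to\infty$ along the subsequence, and then $p\downarrow1$. This proves the stated limit. Taking $f$ constant shows that all subsequential limits $\Psi$ coincide. ∎

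For $R>0$ and $f\in C(\mathbb T)$ define
$$\psi_R(s)=R^{-d}\Psi(R^{d-1}s),\qquad\Lambda_N(f)=N^{-d}\log\mathbb E\exp\big(N^{d-1}\Pi_X(f)\big).$$
If $r=1/\lfloor N/R\rfloor$, then Lemma A.6 with $f_r=(Nr)^{d-1}f$ shows that
$$N^{-d}\log\mathbb E\exp\big(N^{d-1}\Pi_{w_r}(f)\big)\longrightarrow\int\psi_R(f)\,dx\qquad(N\to\infty).$$

**Lemma A.7.** *For every $R>0$ and $f\in C(\mathbb T)$,*
$$\liminf_{N\to\infty}\Lambda_N(f)\ge\int\psi_R(f)\,dx-CR^{-d}.$$

*Proof.* Take $r=1/\lfloor N/R\rfloor$. The spectrum of $w_r$ is at most that of $X$. By Lemma A.1 and (A.1), the logarithm of the density of the law of $w_r$ with respect to that of $X$ is at most
$$C\log\frac1r+\frac12\sum_{k\ne0}\log\frac{G(\infty)}{G(r|k|)}.$$
The first term accounts for the zero mode and the modes of $T$. The function $\log(G(\infty)/G(t))$ is nonincreasing, has a logarithmic singularity at zero, and decays rapidly. The whole expression is therefore at most $Cr^{-d}$. It follows that
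$$\mathbb Ee^{N^{d-1}\Pi_{w_r}(f)}\le e^{Cr^{-d}}\,\mathbb Ee^{N^{d-1}\Pi_X(f)},$$
which gives the claim. ∎

### A.4. Removing The Coarse Scales

The reverse comparison is harder, since $h_r$ may be very large. We select a scale at which $X$ is close to a polynomial on most cubes. Where that polynomial is large, its zero set is thin and there is little perimeter. Where it is small, $h_r$ can be removed by an inexpensive Cameron–Martin shift.

**Lemma A.8.** *Let $f\in C(\mathbb T)$, $p>1$ and $\epsilon>0$. There are $n$ and $R_0\ge1$ such that, whenever $R_1\ge R_0$ and $R_{i+1}\ge3R_i$ for $1\le i<n$,*
$$\limsup_{N\to\infty}\Lambda_N(f)\le\frac1p\max_{1\le i\le n}\int\psi_{R_i}(pf_+)\,dx+\epsilon(1+\|f\|_\infty).$$

*Proof.* We may assume that $f\ge0$. By (A.8) and Cauchy–Schwarz there is $H$ such that, for large $N$, any event of probability at most $2e^{-HN^d}$ contributes at most $1$ to $\mathbb E\exp(N^{d-1}\Pi_X(f))$. Take $\delta$ from Corollary A.5 for this $H$ and $\epsilon$. Below we choose a small $\theta>0$, and after it $n$ and $R_0$. Put $r_i=1/\lfloor N/R_i\rfloor$. For large $N$ these scales are admissible, $r_{i+1}\ge2r_i$, and $Nr_i\ge R_0$.

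*Step 1: cubes on which the coarse field is small.* Fix $r=r_i$ and put $a=(Nr)^{d/2}$. Call $Q\in\mathcal D_r$ *low* if
$$\sup_{3Q}\big(|h_r|+r^m|\nabla^mh_r|\big)\le\theta ar^\gamma .$$
Let $U_i$ be the union of the low cubes. It is $\mathcal F_r$-measurable.

By mollifying the indicator of $U_i^{r/2}$ we obtain a cutoff $\chi$ that equals $1$ near $\overline{U_i}$, is supported in the union of the cubes $3Q$ with $Q$ low, and satisfies $|\nabla^j\chi|\le Cr^{-j}$ for $j\le m$. Set $g=\chi h_r$. Interpolation on each $3Q$ gives $r^j|\nabla^jg|\le C\theta ar^\gamma$ for $j\le m$. By (A.1), the Cameron–Martin norm of $g$ for the field $w_r$ satisfies
$$\|g\|_*^2=\sum_k\frac{|\hat g_k|^2}{\lambda_k^r}\le Cr^{-2\alpha}\big(\|g\|_2^2+r^{2m}\|\nabla^mg\|_2^2\big)\le C\theta^2a^2r^{-d}=C\theta^2N^d.$$

Since $X=g+w_r$ near $\overline{U_i}$, we have $\Pi_X(f\mathbf 1_{U_i})\le\Pi_{g+w_r}(f)$. Conditionally on $\mathcal F_r$, the density of the law of $g+w_r$ with respect to that of $w_r$ has $L^{p'}$ norm $\exp\big(\|g\|_*^2/(2(p-1))\big)$. Choose $\theta$ so that this is at most $e^{\epsilon N^d}$. Hölder's inequality then gives
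$$\mathbb E\exp\big(N^{d-1}\Pi_X(f\mathbf 1_{U_i})\big)\le e^{\epsilon N^d}\Big(\mathbb E\exp\big(pN^{d-1}\Pi_{w_{r_i}}(f)\big)\Big)^{1/p}.$$

*Step 2: selection of a scale.* Let $\Omega_N$ be the event on which the conclusion of Corollary A.5 holds and the conclusion of Lemma A.2(a) holds with $z=HN^d$. Its complement has probability at most $2e^{-HN^d}$. On $\Omega_N$ there is an index $i$ such that
$$\sum_{Q\in\mathcal D_{r_i}}M_Q^2\le\eta^4N^d,\qquad\text{where }\eta^4=C(1+H)/n.$$
Fix this index, with $r$ and $a$ as in Step 1. The average of $M_Q^2$ over $\mathcal D_r$ is at most $\eta^4a^2$. Hence the cubes with $M_Q>\eta a$ have total volume at most $\eta^2$.

*Step 3: the other cubes.* Suppose that $M_Q\le\eta a$ and that $Q$ is not low. Let $P$ be the Taylor polynomial of $h_r$ of degree $m-1$ at the centre of $Q$, and let $\|P\|=\sup_{3Q}|P|$. On $3Q$,
$$|X-P|+|h_r-P|+r^m|\nabla^mh_r|\le C\eta ar^\gamma.$$
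If $\eta/\theta$ is small, it follows that $\|P\|\ge\theta ar^\gamma/2$. Also $|\nabla P|\le C\|P\|/r$ on $3Q$. So every point within distance $1/N$ of a zero of $X$ in $Q$ lies in $3Q$ and satisfies
$$|P|\le C(\eta/\theta+1/R_0)\|P\|.$$

The Remez-type inequality of [6] states that $\sup_V|P|\le(4d|V|/|E|)^m\sup_E|P|$ for a polynomial of degree at most $m$, a convex body $V$, and a subset $E\subset V$ of positive measure. Apply it with $V=3Q$, sum over $Q$, and add the cubes excluded in Step 2. The set $A=\{X=0\}\setminus U_i$ then satisfies
$$|A^{1/N}|\le3^d\eta^2+C(\eta/\theta+1/R_0)^{1/m}.$$
Choose $n$ and $R_0$ so large that the right side is at most $\delta$. On $\Omega_N$ we then have $\Pi_X(\mathbb T\setminus U_i)=\Pi_X(A)\le\epsilon N$.

*Conclusion.* Summing over the possible values of $i$,
$$\mathbb Ee^{N^{d-1}\Pi_X(f)}\le1+e^{\epsilon\|f\|_\infty N^d}\sum_{i=1}^n\mathbb Ee^{N^{d-1}\Pi_X(f\mathbf 1_{U_i})}.$$
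Step 1 and Lemma A.6 complete the proof, since $\psi_R\ge0$ on $[0,\infty)$. ∎

### A.5. Proof Of Theorem 3.2 And Proposition 3.3

*The limit for reference fields.* By definition,
$$\psi_R(s)=s^{d'}\psi_{Rs^{1/(d-1)}}(1),\qquad s>0.$$
Apply Lemmas A.7 and A.8 with $f=1$, choosing the $R_i$ far out along a sequence that realizes $\liminf_{R\to\infty}\psi_R(p)$. We obtain
$$\limsup_{R\to\infty}\psi_R(1)\le\liminf_{N\to\infty}\Lambda_N(1)\le\limsup_{N\to\infty}\Lambda_N(1)\le p^{d'-1}\liminf_{R\to\infty}\psi_R(1).$$
Letting $p\downarrow1$ shows that
$$F:=\lim_{R\to\infty}\psi_R(1)=\lim_{s\to\infty}s^{-d'}\Psi(s)\tag{A.12}$$
exists and equals $\lim_N\Lambda_N(1)$. It does not depend on $b$ or $T$, because $\Psi$ does not.

Take $X=w_{1/4}$. Then (A.8) bounds $F$ from above. Lemma A.7 and the inequality $\Psi(s)\ge\bar\rho s$ give
$$F\ge\sup_{R>0}\big(\bar\rho/R-CR^{-d}\big)\ge c\bar\rho^{\,d'}.$$
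Together with (A.10), this yields
$$c\,\Theta^{d'}\le F\le C\,\Theta^{d'}.\tag{A.13}$$

For $s>0$, scaling gives $\psi_R(s)\to Fs^{d'}$. For $s\le0$ we have $\bar\rho s/R\le\psi_R(s)\le0$. By convexity, $\psi_R(s)\to Fs_+^{d'}$ locally uniformly. Lemmas A.7 and A.8 now show that, for every reference field and every $f\in C(\mathbb T)$,
$$\Lambda_N(f)\longrightarrow\Lambda(f):=F\int_{\mathbb T}f_+^{d'}\,dx.$$

*Transfer to the prior.* Let $\Lambda_N^v$ be defined like $\Lambda_N$, with $v$ in place of $X$, and fix $p>1$.

First take $b=1/4$. The ratio of the spectra of $v$ and $w_b$ tends to $1$. We can therefore choose $T$ so that the ratio of the spectrum of $v$ to that of $X=w_b+T$ has supremum less than $p$. Lemma A.1 and Hölder's inequality give $\limsup_N\Lambda_N^v(f)\le\Lambda(pf)/p$.

Next take $T=0$ and $b$ so small that $\sup_k\lambda_k^b/\lambda_k<p$. This is possible because $\lambda_k^b\le G(\infty)|k|^{-2\alpha}$ for $k\ne0$, and $\lambda_k^b\to0$ as $b\to0$ for each $k$. The same argument with the two fields exchanged gives $\liminf_N\Lambda_N^v(f)\ge p\Lambda(f/p)$.

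Letting $p\downarrow1$, we conclude that $\Lambda_N^v(f)\to\Lambda(f)$.

*The large deviation principle.* We use [8, Corollary 4.6.14]. It concerns an exponentially tight family of laws on a locally convex Hausdorff space. If the limiting scaled logarithmic moment generating function is finite and Gateaux differentiable, then the family satisfies the large deviation principle, with the Legendre transform as good rate function.

We apply this to finite signed measures on $\mathbb T$ with the weak* topology, whose dual is $C(\mathbb T)$. Sets of bounded mass are compact, so exponential tightness follows from Markov's inequality with $f=1$. The functional $\Lambda$ is Gateaux differentiable because $d'>1$.

If $\Lambda^*(\nu)<\infty$, then scaling the test function shows that $\nu\ge0$ and $\nu(f)\le C_\nu\|f\|_{d'}$. Hence $\nu=\rho\,dx$ with $\rho\in L^d$. Since $C(\mathbb T)$ is dense in $L^{d'}$, the supremum defining $\Lambda^*$ can be taken pointwise. This gives
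$$\Lambda^*(\rho\,dx)=\kappa\int\rho^d\,dx,\qquad\kappa=\frac1d\,(d'F)^{1-d}.\tag{A.14}$$
Restricting to the closed subset $\mathcal M$ proves Theorem 3.2.

By (A.13), $\kappa\asymp\Theta^{-d}$, with constants depending only on $d$ when $1<\gamma\le2$. This proves Proposition 3.3. ∎

### A.6. Proof Of Theorem 3.1

Now let $0<\gamma\le1$. We first show that a single cube has infinite perimeter with a probability that is not too small.

**Lemma A.9.** *Let $L\ge1$. Suppose that $h\in C^1([0,1]^d)$ vanishes at some point and satisfies $|\nabla h|\le L$. Then*
$$\mathbb P\big(\Pi_{h+\omega}((0,1)^d)=\infty\big)\ge c/L.$$

*Proof.* Put $\sigma_t^2=\mathbb E(\omega(te_1)-\omega(0))^2$. We have $(\varphi*\varphi)(0)-(\varphi*\varphi)(x)\ge c\min(|x|^2,1)$. Since $\gamma\le1$, (A.2) gives
$$\sigma_t\ge c\min(t,1),\qquad\sigma_t^2\ge ct^2\log(1/t)\quad(t<1).$$
The covariance is radial and nonnegative. The first bound therefore shows that the joint density of $(\omega(x),\omega(x'))$ is at most $C/|x-x'|$ for distinct $x,x'$ in the unit cube.

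Choose a closed cube $B\subset(0,1)^d$ of side $c/L$ on which $|h|\le1$. With $g=h+\omega$, let
$$V_t=\sigma_t^{-1}\big|\{x\in B:\ 0<g(x)<\sigma_t,\ g(x+te_1)<0\}\big|.$$
Since $d\ge2$,
$$\mathbb EV_t^2\le C\int_B\int_B\frac{dx\,dx'}{|x-x'|}\le CL|B|^2.$$
Given $\omega(x)=s$ with $|s|\le2$, the increment $\omega(x+te_1)-\omega(x)$ is Gaussian with mean $O(\sigma_t^2)$ and variance $(1+o(1))\sigma_t^2$. The increment of $h$ is at most $Lt=o(\sigma_t)$. So, for small $t$, the increment of $g$ is below $-\sigma_t$ with conditional probability at least $c$. This gives $\mathbb EV_t\ge c|B|$.

By the Paley–Zygmund inequality, $\mathbb P(V_t\ge c|B|/2)\ge c/L$ for all small $t$. By Fatou's lemma, with probability at least $c/L$ this event occurs for infinitely many $t=1/n$. On the other hand, (A.9) gives $\Pi_g((0,1)^d)\ge(\sigma_t/t)V_t$, and $\sigma_t/t\to\infty$. ∎

*Proof of Theorem 3.1.* By Lemma A.1 it suffices to treat $X=w_{1/4}$.

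The zero set of $X$ almost surely has empty interior, so the closures of $\{X>0\}$ and $\{X<0\}$ cover $\mathbb T$. If $X$ takes both signs in a connected open set $O$, these closures meet in $O$. Then $X$ takes both signs in some open cube $B\subset O$ with dyadic vertices and side at most $1/2$. There are countably many such cubes. Fix one, and let $E$ be the event that $X$ takes both signs in it. We must show that $\mathbb P(E,\ \Pi_X(B)<\infty)=0$.

Let $r\to0$ through dyadic values. Let $\mathcal Q_r$ be the set of cubes of $\mathcal D_r$ that contain a zero of $h_r$ lying in $B$. For small $r$ their interiors are contained in $B$.

By scaling and a union bound, $\|w_r\|_\infty\to0$ in probability. On $E$, the field $X$ has opposite strict signs on two closed balls of equal radius in $B$. When $\|w_r\|_\infty$ is small enough, the same holds for $h_r$, which then vanishes on each of the parallel segments joining corresponding points of the balls. Its zero set in $B$ thus has a projection containing a $(d-1)$-dimensional disc. Covering it requires at least $c'r^{1-d}$ cubes, where $c'>0$ is random but independent of $r$. Hence
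$$\mathbb P\big(E,\ \#\mathcal Q_r<r^{-1/2}\big)\to0.$$

By (A.3) and (A.4), for every $q<\infty$ the variable $r^{1-\gamma}\sup_Q|\nabla h_r|$ has $L^q$ norm $O(\sqrt{\log(1/r)})$. A union bound gives
$$\mathbb P\big(r^{1-\gamma}\|\nabla h_r\|_\infty>r^{-1/4}\big)\to0.$$

Now condition on $\mathcal F_r$, and suppose that $\#\mathcal Q_r\ge r^{-1/2}$ and $r^{1-\gamma}\|\nabla h_r\|_\infty\le r^{-1/4}$. Some colour class contains at least $r^{-1/2}/n_0$ cubes of $\mathcal Q_r$, and the restrictions of $w_r$ to these cubes are independent. Rescale and apply Lemma A.9 with $L=r^{-1/4}$. Each of these cubes has infinite perimeter in its interior with conditional probability at least $cr^{1/4}$. Therefore
$$\mathbb P\big(E,\ \Pi_X(B)<\infty\big)\le o(1)+\exp(-cr^{-1/4}).$$
Letting $r\to0$ completes the proof. ∎
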